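# A Regular Burst Rhythm in Deterministic Networks of Chaotic Rulkov Maps near the Fold–Crisis Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations show that mean-field coupling can make chaotic Rulkov neurons burst almost periodically. We prove a form of this effect for the original noise-free model, in a scaling limit near the point where the fold and crisis curves of the fast map meet. We assume many nearly identical cells, slow adaptation, small rescaled coupling, a drive in an explicit interval, and initially close slow variables. Without coupling, such cells fire chaotically and have no slow rhythm. With coupling they stay chaotic but burst together for any prescribed number of cycles. They approach an explicit periodic cycle at a geometric rate, up to an error that vanishes with the mismatch between cells. The proof starts from the observation that the fast map at that point is Boole's transformation, folded by its symmetry.

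---

How chaotic cells can keep time together is a basic question about neural rhythm generators. Rulkov [1] posed it for the network

$$
x_i(n+1)=\frac{\alpha_i}{1+x_i(n)^2}+y_i(n)+\frac{\epsilon}{N}\sum_{j=1}^N x_j(n),\qquad y_i(n+1)=y_i(n)-\sigma_ix_i(n)-\beta_i. \tag{1}
$$

He found numerically that the coupled cells burst almost periodically while their spikes remain chaotic, and he called this *chaos regularization*. His explanation uses the fold and crisis curves of the fast map and assumes that the spikes average out in the mean field. De Vries [2] found that even cells that do not burst alone can burst when coupled. Further numerical and bifurcation studies are described in [3,4].

Can such a rhythm be derived from (1) itself? Does it attract nearby states, and does it survive differences between the cells? To our knowledge no proof has been given. Emergent oscillations have been proved for pairs of relaxation oscillators [5] and for stochastic neurons [6], and population bursts have been studied in reduced firing-rate equations [7]. The rigorous theory of mean-field coupled chaotic maps deals mainly with expanding, hyperbolic or intermittent units [8–10]. A cell of (1) has a critical point, drifts through periodic windows, and loses its chaos in every silent phase.

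We answer these questions near the point $\alpha=8/\sqrt3$ where the two curves meet, called $A12$ in [1]. Put

$$
\alpha_i=\tfrac{8}{\sqrt3}\big(1-\tfrac23H_i\delta\big),\quad \sigma_i=\frac{c_i\kappa\delta^{5/2}}{\sqrt2},\quad \frac{\beta_i}{\sigma_i}=\sqrt3\big(1-B_i\sqrt{2\delta}\big),\quad \epsilon=\frac{K\delta^{3/2}}{\sqrt2},
$$

and introduce variables $u,P$ in each cell by

$$
x=\sqrt3\,(u-1),\qquad y=\sqrt3\big[\epsilon-\tfrac53+\tfrac49H\delta+\delta^2(P+H^2/9)\big].
$$

We call $t=\delta n$ the fast time and $\tau=\kappa\delta n$ the slow time. A *spike* is a visit to $|x|<\sqrt3/2$, that is, to $u\in J=(1/2,3/2)$.

The limiting rhythm is explicit. Let $a_f>\sqrt2$ solve $a(a^2-2)=K$. The polynomial $a^4/4-a^2-Ka$ increases on $[a_f,\infty)$. Let $P_f<-1$ be its value at $a_f$, and let $a_+(P)$ be its inverse. For $b<a_f$, let $P^\circ$ be the periodic function that falls from $0$ to $P_f$ according to $\dot P=b-a_+(P)$ and then returns to $0$ at speed $b$. Its burst length and period are

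$$
T_b=\int_{a_f}^{a_+(0)}\frac{a^3-2a-K}{a-b}\,da,\qquad T^\circ=T_b+\frac{|P_f|}{b}.
$$

We make two assumptions.

**(A)** The cells are sampled independently from one law. The variable $x_i(0)$ has a fixed $C^1$ density supported in $|x|<1/2$ and is independent of $(P_i(0),H_i,B_i,c_i)$. The latter vector has any law with $P_i(0)\in[-r,0]$ and with each coordinate of $(H_i,B_i,c_i)$ within $\varrho\le r$ of $(1,b,1)$.

**(B)** $\kappa\to0$, $\delta\le\delta_0(\kappa)$ and $N\ge\delta^{-4}$. Here $\delta_0$ is a positive function depending only on the density in (A).

Only the initial data and the parameters are random.

**Theorem.** *There is $K_0>0$ such that for every $K\in(0,K_0]$ and $b\in(\sqrt2,a_f)$ there is $C$ with the following property. Take $r>0$ sufficiently small, fix any $T,\eta>0$, and put $\eta_j=C(2^{-j}r+\varrho)^{1/2}$. Under (A) and (B), with probability tending to one, the following statements hold for $\tau\le T$ and for at least $(1-\eta)N$ cells.*

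*(i) There are times $0=\tau_0<\tau_1<\cdots$, common to these cells, such that*

$$
|\tau_{j+1}-\tau_j-T^\circ|\le\eta_j,\qquad |P_i(\tau)-P^\circ(\tau-\tau_j)|\le\eta_j\quad(\tau_j\le\tau\le\tau_{j+1}).
$$

*While $\eta_j\le\tau-\tau_j\le T_b-\eta_j$, each cell has $x_i>-1$ at least once in every $C/\delta$ iterations. While $T_b+\eta_j\le\tau-\tau_j\le T^\circ-\eta_j$, it has $x_i<-3/2$ at every iteration.*

*(ii) The cells remain chaotic. With the mean field held fixed, $|\partial x_i(n)/\partial x_i(0)|\ge C^{-1}(5/4)^m$ at the $m$-th spike.*

*(iii) If $K$ is replaced by $0$, there is no such rhythm. Each cell has $x_i>-1$ at least once in every $C/\delta$ iterations throughout. Its $P_i$ stays within $Cr$ of a function that decreases monotonically to the constant $b^4/4-b^2$.*

Since $P_i$ is a running sum of $x_i$, statement (i) also determines the time-smoothed voltages. The constants do not depend on the number of cycles. For identical cells the errors $\eta_j$ are summable.

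## *Chaotic bursting*

In the new variables a cell obeys

$$
u_{n+1}=g(u_n)+e_n,\quad e_n=\delta^2(P_n+H^2/9)+\epsilon v_n,\quad P_{n+1}=P_n+c\kappa\big(\delta B-\sqrt{\delta/2}\,u_n\big). \tag{2}
$$

Here $v_n$ is the network mean of $u$, and

$$
g=(1-\tfrac23H\delta)f,\qquad f(u)=\frac{2u(2-u)}{1+3(u-1)^2}.
$$

Until the last step of the proof we study one random cell, distributed as in (A). It is driven by a *deterministic* input $|v_n|\le3$ for $n\le n_*=\kappa^{-2}\delta^{-1}$. We call the input *consistent* if $|v_n-\mathbb Eu_n|\le\delta^{3/4}$ for all these $n$. We write $\omega=(P,H,B,c)$, and take $K\in[0,1]$, $H,c\in[0.9,1.1]$ and $B\in[1,2]$.

In this section $\kappa$ is fixed, $\delta\to0$, and constants may depend on $\kappa$. Induction in (2) gives

$$
-C\delta^{3/4}\le u_n<2,\qquad |e_n|\le C\delta^{3/2}.
$$

In particular $P$ rises at slow speed at most $cB+o(1)$.

In the coordinate $\zeta=\sqrt{(2-u)/u}$, the map $f$ becomes

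$$
\zeta\mapsto|\zeta-1/\zeta|.
$$

Boole's transformation $\zeta\mapsto\zeta-1/\zeta$ preserves Lebesgue measure and is conservative and ergodic [11]. Hence, up to a factor, the only absolutely continuous $\sigma$-finite invariant measure of $f$ is $\varphi\,du$, where $\varphi=u^{-3/2}(2-u)^{-1/2}$ [12]. We have $\varphi(1)=1$ and $\int u\varphi\,du=\pi$. The map expands the metric $\varphi|du|$ by $1+\zeta^{-2}$, which is at least $4/3$ on $J$.

Near $u=0$ we have $f=u+u^2+O(u^3)$, so $U=u/\delta-H/3$ satisfies

$$
U_{n+1}-U_n=\delta(U_n^2+P_n)+K\sqrt{\delta/2}\,v_n+O\big(\delta^2(1+|U_n|^3)\big). \tag{3}
$$

A spike at $u=1+s$ with $s=O(\sqrt\delta)$ is followed two steps later by

$$
U=H+8s^2/\delta+o(1). \tag{4}
$$

Between spikes the cell is thus a quadratic integrate-and-fire neuron [13], and chaos selects the reset.

We also need a bound on passages near $u=0$. On $[\delta^{2/3},1/2]$ we have $u_{n+1}-u_n\ge u_n^2/2$. Between a spike at $1+s$ and the next spike, therefore,

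$$
\sum u_n\mathbf 1\{\delta^{2/3}\le u_n\le h\}\le C\min\{\log_+(Ch/s^2),\ \log(1/\delta)\}\qquad(h\le1/2). \tag{5}
$$

Values below $\delta^{2/3}$ contribute $o(\delta^{-1/2})$ to $\sum_{n\le n_*}|u_n|$.

**Lemma 1.** *Fix $L,\xi>0$, and write $\partial=\partial/\partial u_0$ and $D_n=\partial u_n$. Suppose that $\sqrt\delta\sum_{j<n}|v_j|\le L$, that $|u_j-1|\ge\xi\delta$ for $j<n$, and that $u_n\in J$. For small $\delta$,*

$$
|\partial P_n|\le C\delta^{1/4}|D_n|,\qquad|\partial D_n|\le CD_n^2.
$$

*Up to time $n$, the quantity $\varphi(u)|D|$ grows by a factor at least $5/4$ from each spike to the next. After a spike with $|u-1|\le2\xi\delta$, the factor is at least $1/(C\delta)$.*

*Proof.* Put $S_j=\partial e_j/D_j$, $\Gamma_j=\partial S_j/D_j$, $\Lambda_j=\partial D_j/D_j^2$ and $\lambda_j=D_{j+1}/D_j=g'(u_j)+S_j$. Differentiating (2) gives

$$
S_{j+1}=\frac{S_j-\sigma}{\lambda_j},\quad \Gamma_{j+1}=\frac{(1-S_{j+1})\Gamma_j-S_{j+1}g''}{\lambda_j^2},\quad \Lambda_{j+1}=\frac{\Lambda_j}{\lambda_j}+\frac{g''+\Gamma_j}{\lambda_j^2}. \tag{6}
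$$

Initially $S=\Gamma=\Lambda=0$. We show by induction that $|S|\le\delta^{9/4}\varphi(u)$ and $|\Gamma|\le\delta\varphi(u)^2$ at every spike.

Relabel two consecutive spikes as $0$ and $m$, normalize $D_0=1$, and put $s=u_0-1$. It suffices to prove the induction step, the expansion, and $\Lambda_m=\Lambda_0/D_m+O(1)$. Let $s_0$ be a small constant.

If $|s|\ge s_0$, then $m$ is bounded and $\lambda_j=(1+o(1))f'(u_j)$. The metric expands by at least $4/3-o(1)$. By (6), $S_m=S_0/D_m+O(\sigma)$ and $\Gamma_m=(1+o(1))\Gamma_0/D_m^2+O(\delta^{9/4})$. All three claims follow.

Now let $\xi\delta\le|s|<s_0$. Then $|\lambda_0|\asymp|s|$, $|\lambda_1|\asymp1$ and $u_2\asymp s^2+\delta$, and $u_j\le1/2$ for $2\le j<m$. Set $M_j=u_j^2+\delta^2$. Summing $u_{j+1}-u_j\ge u_j^2/2-C\delta^2-|e_j|$ gives $\sum_{j=2}^mM_j\le C$.

If $u_j<0$ during this passage, then $P_j\ge-C$. Otherwise $P$ would remain very negative up to $n_*$. Since $\sum\epsilon|v_j|\le L\delta$, the cell could then never climb above $u=L\delta$. Two consequences are

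$$
u_j\ge-C\delta,\qquad 2u_je_j/M_j\le C(\delta+\epsilon|v_j|/\delta).
$$

As long as $|S_j|\le\delta$, we have $\lambda_j=1+2u_j+O(\delta+u_j^2)$ and $\lambda_j\ge1-C\delta$. Expanding $M_{j+1}$ gives

$$
M_{j+1}/M_j\le\lambda_j\exp C(\delta+u_j^2+\epsilon|v_j|/\delta).
$$

The exponents have a bounded sum, so

$$
|D_i/D_j|\le C\min(1,M_i/M_j)\qquad(2\le i\le j\le m).
$$

The formula $S_j=(S_0-\sigma\sum_{i<j}D_i)/D_j$ now gives $|S_j|\le C\delta^{5/4}$, which justifies the proviso on $S_j$. Since $M_m\ge1/4$,

$$
|D_m|\ge\frac{|s|}{C(s^4+\delta^2)},\qquad\sum_{j<m}|D_j|\le C|D_m|.
$$

Thus $|D_m|$ is as large as we wish when $s_0$ and $\delta$ are small. From (6),

$$
|S_m|\le|S_0/D_m|+C\sigma,\qquad|\Gamma_j|\le C\delta/D_j^2+C\delta^{5/4}\sum_{1\le i\le j}(D_i/D_j)^2\quad(j\ge1).
$$

This closes the induction. Finally,

$$
|\Lambda_m-\Lambda_0/D_m|\le\sum_{j<m}\frac{|g''+\Gamma_j|\,|D_j|}{|\lambda_jD_m|}\le C+\frac{C}{|sD_m|}\le C.\qquad\square
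$$

For an interval $I$ of iterations and a test function $\Psi(\omega)\ge0$, define the *activity*

$$
A_\Psi(I)=\sqrt{\delta/2}\sum_{n\in I}\mathbb E[\Psi(\omega_n)u_n].
$$

Replacing $u_n$ by $|u_n|$ changes it by $o(1)$. For a consistent input, the total kick in (3) over $I$ is $KA_1(I)+o(1)$.

**Lemma 2.** *Let the input be consistent, with $\sqrt\delta\sum_{n\le n_1}|v_n|\le L$. There are random weights $1=\chi_0\ge\chi_1\ge\dots\ge0$ with $\mathbb E(1-\chi_{n_1})=o(\sqrt\delta)$ such that, for integrable $\psi$ supported in $J$,*

$$
\sqrt{\delta/2}\sum_{n\in I}\mathbb E[\chi_n\Psi(\omega_n)\psi(u_n)]=\frac{A_\Psi(I)}\pi\int\psi\varphi\,du+o(1)\int|\psi|\,du. \tag{7}
$$

*This is uniform in the input, in the law of $\omega_0$, in $I\subset[0,n_1]$, and in $\Psi$ with bounded $C^1$ norm. The orbits with $\chi_{n_1}>0$ satisfy the conclusions of Lemma 1 on expansion.*

*Proof.* We integrate by parts along unstable curves, in the spirit of the standard-pair method [14]. Let $\chi$ be a smooth cutoff that vanishes on $[-1,1]$ and equals one outside $(-2,2)$. Fix $\xi$ and put $\chi_n=\prod_{j<n}\chi((u_j-1)/\xi\delta)$. Let $m_{\xi,\Psi}$ be the measure defined by the left side of (7). Its mass on $\{u\ge h\}$ is at most $C/h$.

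For $\psi\in C_c^1(J)$, write $\psi'(u_n)=D_n^{-1}\partial[\psi(u_n)]$ and integrate by parts in $u_0$. By Lemma 1, the quantities $\partial(1/D_n)$, $\partial\Psi/D_n$ and $\partial\chi_n/D_n$ are bounded. All the resulting terms are supported where the weight with parameter $\xi/2$ equals one. The derivative of the initial density is multiplied by $1/D_n$, which is summable over the spikes. Hence

$$
|m_{\xi,\Psi}(\psi')|\le C\,m_{\xi/2,1}(|\psi|)+C\sqrt\delta\,\sup|\psi|.
$$

Applied with $\xi/2$, this shows that $m_{\xi/2,1}$ has a density of bounded variation on $J$, so that density is bounded. Applied with $\xi$, it then shows that the density of $m_{\xi,\Psi}$ is within $O(\sqrt\delta)$ of a uniformly Lipschitz function. Along subsequences these densities converge uniformly on $J$, and the measures converge vaguely on $(0,2]$.

Any limit is $f$-invariant. Indeed, $u_{n+1}=f(u_n)+o(1)$, $\Psi$ changes by $o(1)$ per step, and $\chi_n$ has total variation at most one. The limit is also absolutely continuous, because $f^{-1}(2)=\{1\}$ and every point of $(0,2)$ eventually enters $J$. It is therefore a multiple of $\varphi\,du$.

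By (5) and the bounded density, the region $u\le h$ contributes $O(\sqrt h)+o(1)$ to $\int|u|\,dm_{\xi,\Psi}$. The multiple is thus the limit of $\pi^{-1}\int u\,dm_{\xi,\Psi}$.

In particular, the density of $m_{\xi,1}$ near $u=1$ is eventually at most $L+1$, whatever $\xi$ is. Hence

$$
\mathbb E(1-\chi_{n_1})\le\sum_{j<n_1}\mathbb E\big[\chi_j;\ |u_j-1|<2\xi\delta\big]\le C\xi\sqrt\delta,
$$

with $C$ independent of $\xi$. Removing the weights from $\int u\,dm_{\xi,\Psi}$ therefore costs $O(\xi)$. Let $\xi\to0$ sufficiently slowly with $\delta$. $\square$

A spike with $8(u-1)^2/\delta\le Y$ is followed by a pause of at least $1/(C\delta)$ iterations, so a cell makes boundedly many of them. The weights can then be dropped from (7), which gives

$$
\sum_{n\in I}\mathbb E\big[\Psi(\omega_n);\ 8(u_n-1)^2/\delta\le Y\big]=\frac{\sqrt Y}{\pi}A_\Psi(I)+o(1). \tag{8}
$$

Suppose that $I$ has fast length at most $\ell\le\ell_0$, where $\ell_0$ is small and depends only on an upper bound for $P$. Suppose also that the total kick over $I$ is at most one. By (3) and (4), a spike counted in (8) with $Y=1/(8\ell)$ is the last spike in $I$. Thus

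$$
A_\Psi(I)\le9\sqrt\ell\ \mathbb E\big[\max_I\Psi(\omega_n);\ \text{the cell spikes in }I\big]+o(1). \tag{9}
$$

Take $9\sqrt{\ell_0}<1/2$. Applying (9) to initial segments of $I$ shows that the kick never reaches one, so that hypothesis is automatic. Summing (9) over windows bounds the total activity independently of $L$. For a sufficiently large $L=L(\kappa)$, we may therefore take $n_1=n_*$.

We now choose $\delta_0(\kappa)$ so small that all the errors above are at most $\kappa$, for $\|\Psi\|_{C^1},Y\le1/\kappa$. It is decreased once more in the last step of the proof.

## *Synchronization*

From now on $\kappa\to0$ and $\delta\le\delta_0(\kappa)$, along an arbitrary sequence of consistent inputs. Constants no longer depend on $\kappa$. "Almost all cells" means with probability tending to one.

By (2) and (9), along a subsequence the law of $\omega$ converges at every slow time $\tau$ to a law $\mu_\tau$. These laws solve a continuity equation with velocity $c(B-\bar a(\tau,\omega))$ in $P$, where the limiting activity $\bar a\ge0$ is bounded. By the superposition principle [15], $\mu_\tau$ is the marginal of a measure on integral curves of this velocity.

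Let $P^-(\tau)\le P^+(\tau)$ be the extreme values of $P$ on the support. They are Lipschitz in $\tau$. Almost all cells stay within $o(1)$ of $[P^-,P^+]$ at all times up to $T$. This holds on any finite grid of times, and $P$ rises at bounded speed between grid points.

Choose base iterations $n_0$ with $\kappa\delta n_0\to\tau>0$, and put $t=\delta(n-n_0)$. By (9), along a further subsequence the activity converges to a measure $A_\omega(dt)\,\mu_\tau(d\omega)$ with $A_\omega$ atomless. We call this a *local limit* and write $A=\int A_\omega\,d\mu_\tau$.

Suppose that bounds on $A_\omega[0,L]/L$, continuous in $(\tau,\omega)$ and with $L$ fixed, hold for all local limits on a slow interval. Then the same bounds hold there for $\bar a$, as one sees by cutting the interval into fast windows of length $L$.

For a local limit, consider

$$
dU=(U^2+P)\,dt+K\,dA. \tag{10}
$$

Let $W_\omega(s,t)$ be the value at time $s$ of the solution that blows up to $+\infty$ at time $t>s$, or $-\infty$ if there is none. Put

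$$
k_\omega(s,t)=\sqrt{(W_\omega(s,t)-H)_+}.
$$

The next lemma is a last-spike decomposition, as in renewal descriptions of neural populations [16,6].

**Lemma 3.** *For $\mu_\tau$-almost every $\omega$ and all $t$,*

$$
\int_{s<t}k_\omega(s,t)\,A_\omega(ds)\le\pi. \tag{11}
$$

*Equality holds almost everywhere on any interval on which, for almost all cells, the fast time since the last spike is bounded by a constant.*

*Proof.* Restrict $\omega$ to a compact set. For bounded $U$, (3) is a convergent Euler scheme for (10), and $P$ changes by $o(1)$ by (5). From $U\ge R$, with $R$ large, the next spike comes within time $C/R$.

By (4), a spike at a time $s\le t-\iota$ is thus the last one before $t$ exactly when $8(u-1)^2/\delta\le k_\omega(s,t)^2$, up to $o(1)$. Applying (8) on a fine partition in $(s,\omega)$ gives

$$
\mathbb E\big[\Psi;\ \text{last spike before }t\text{ lies in }[t-M,t-\iota]\big]\to\frac1\pi\int\Psi\int_{t-M}^{t-\iota}k_\omega\,dA_\omega\,d\mu_\tau.
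$$

This proves (11) at a countable dense set of times, and lower semicontinuity extends it to all $t$.

A spike at $u=1+s$ remains the last spike, with age below $\iota$, for fast time at most $\min(\iota+\delta,C\delta/s^2)$. Use this function as $\psi$ in (7). The expected fraction of time with age below $\iota$ is then $O(\sqrt\iota)+o(1)$. Letting $\iota\to0$ gives equality after integration in $t$ and $\omega$, and hence almost everywhere. $\square$

While $P^+\le1$, the argument for (9) applied to (11) gives an absolute constant $C_0$ with

$$
A_\omega(I)\le C_0|I|^{1/2}\qquad(|I|\le1). \tag{12}
$$

Suppose that the total input $p=P+Ka$ is constant, and that $q^2=H^2+p>0$ with $q>0$. The kernel is then $k_*(t-s)$, where $k_*=\sqrt Y$ and

$$
\dot Y=-Q(Y),\qquad Q(Y)=Y^2+2HY+q^2,\qquad Y(0+)=\infty.
$$

The kernel vanishes after the time $t_*$ at which $Y=0$. Since $\int k_*=\int_0^\infty\sqrt Y\,dY/Q=\pi/\sqrt{2H+2q}$, the stationary activity is

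$$
R_H(p)=\sqrt{2H+2q},\qquad R_H'=\frac1{2qR_H}.
$$

We call $a$ a *stable state* of $\mu$ if $q>0$ on the support and

$$
a=\int R_H(P+Ka)\,d\mu,\qquad K\int R_H'(P+Ka)\,d\mu<1.
$$

The *deviation* from $a$ at time $t$ is $\sup_{0\le\ell\le1}|A[t-\ell,t]-a\ell|$. We use the same term before passing to the limit.

**Lemma 4.** *Let $K\le K_0$, and let $a$ be a stable state of a compactly supported $\mu$. Assume (12), and equality in (11) for almost every $t\le0$. Then $A_\omega=R_H(P+Ka)\,dt$ on $t\le0$ in each of these cases:*

*(a) $|P|\le1/2$ on the support;*

*(b) $P\le-1/4$ on the support, and the deviation is at most $\eta$ for $t\le0$;*

*(c) $K=0$.*

*In (b), the threshold $\eta>0$ can be chosen uniformly over compact families of pairs $(\mu,a)$ whose supports lie in a common compact set, with $q$ bounded below.*

*Proof.* Put $a_\omega=R_H(P+Ka)$, $\nu_\omega=A_\omega-a_\omega dt$ and $\nu=\int\nu_\omega\,d\mu$. Let $l_\omega=k_\omega/Q(k_\omega^2)$, and define $l_*$ in the same way from $k_*$. We use the norm $\|\nu\|=\sup_{t\le0}|\nu|[t-1,t]$. In all three cases $K$ times the deviation is small, and $o(1)$ refers to this quantity.

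*The kernels.* Up to its first zero, $k_\omega(s,s+t)^2=y_1(t)/y_2(t)$. Here $y_1,y_2$ solve $d\dot y=-y\,(P\,dt+K\,dA)$ with initial data $(1,-H)$ and $(0,1)$. They are $C^1$-close to their constant-input versions, and

$$
\partial_tk_\omega=-\tfrac12y_1^{-1/2}y_2^{-3/2}.
$$

Near $t=0$ this derivative is $-\frac12t^{-3/2}+O(t^{-1/2})$. Near the simple zero of $y_1$ it has an inverse square-root singularity. By uniform integrability, $k_\omega(s,s+\cdot)-k_*$ and $l_\omega(s,s+\cdot)-l_*$ are $o(1)$ in $W^{1,1}$, uniformly in $s$. Their supports are uniformly bounded.

*An exact identity.* Let $F(W)=(a_\omega/\pi)\int_0^{(W-H)_+}\sqrt Y\,dY/Q$, so that $F(\infty)=1$. As a function of $s$, $W_\omega(s,t)$ solves (10). Integrating $dF(W_\omega(s,t))$ gives

$$
\pi=a_\omega\int k_\omega\,ds+Ka_\omega\int l_\omega\,\nu(ds).
$$

Subtracting this from the equality in (11), we obtain

$$
\int k_\omega(s,t)\,\nu_\omega(ds)=Ka_\omega\int l_\omega(s,t)\,\nu(ds). \tag{13}
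$$

*Inversion.* We use the Paley–Wiener theorem [17]. It says that a function $c+\hat h(\lambda)$, with $c\ne0$ and $h\in L^1(\mathbb R_+)$, has a reciprocal of the same form if it has no zero in $\operatorname{Re}\lambda\ge0$. Here hats denote Laplace transforms.

The transform $\hat k_*$ has no such zero, because $k_*$ is positive and strictly decreasing on its support. Since $k_*-e^{-t}t^{-1/2}\in W^{1,1}$, the function $(1+\lambda)^{1/2}\hat k_*$ has the required form. There is therefore $h\in L^1(\mathbb R_+)$, continuous in $(H,q)$, with $\hat h=1/((1+\lambda)\hat k_*)$.

Apply $h*(1+\partial_t)$ to (13). The kernel estimates give

$$
\|\nu_\omega-K\gamma_\omega*\nu\|\le o(1)\big(\|\nu_\omega\|+K\|\nu\|\big),\qquad\hat\gamma_\omega=a_\omega\hat l_*/\hat k_*,\quad\gamma_\omega\in L^1.
$$

Hence $\|\nu_\omega\|\le CK\|\nu\|$. With $\gamma=\int\gamma_\omega\,d\mu$, it follows that

$$
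\|\nu-K\gamma*\nu\|\le o(1)\|\nu\|. \tag{14}
$$

This settles (c). It also settles (a), where all constants are absolute and $K$ is small.

*Stability up to the fold.* In case (b) we have $q\le H$ when $K_0$ is small. Put $m=Y^{3/2}/Q(Y)$. Direct differentiation gives

$$
k_*=2\dot m+4Hm+4q^2l_*.
$$

The equation for $Y$ has the symmetry $Y(t_*-t)=q^2/Y(t)$, so $m(t_*-t)=q\,l_*(t)$. Therefore $|\hat m|=q|\hat l_*|$ on the imaginary axis. There, $z=\hat l_*/\hat k_*$ satisfies

$$
|1-4q^2z|=|2\lambda+4H|\,q|z|\ge4Hq|z|.
$$

Since $q\le H$, this implies $\operatorname{Re}z\le1/(4q(H+q))$, that is, $\operatorname{Re}\hat\gamma_\omega\le R_H'$. The maximum principle extends the bound to $\operatorname{Re}\lambda\ge0$. By stability, $1-K\hat\gamma$ has no zero there. Paley–Wiener and (14) give $\nu=0$, and then $\nu_\omega=0$. The inverses depend continuously on $(\mu,a)$, which gives the uniformity. $\square$

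We next show that activity cannot persist beyond the fold of the stationary curve. For general $H$, define

$$
a_f(a_f^2-2H)=K,\qquad q_f=\frac{K}{2a_f},\qquad P_f(H)=q_f^2-H^2-Ka_f.
$$

A *subsolution* for $(P,H)$ is a measure $A$ on $\mathbb R$ that satisfies (11) and (12) with $A_\omega=A$. Limits of subsolutions are subsolutions. The kernel decreases in $P$ and $H$. Hence the total activity of any local limit with $P^+\le1$ is a subsolution for $(P^+,1+\varrho)$.

**Lemma 5.** *Let $0<K\le K_0$. For every sufficiently small $\eta>0$ there is $\eta'>0$ with the following property. Let $A$ be a subsolution with $|H-1|\le\eta'$ and $|P-P_f(H)|\le\eta'$. Then $A[t,t+1]\to0$ as $t\to\infty$ in each of these cases:*

*(a) $P<P_f(H)$;*

*(b) the deviation from $a_f(1)$ is at most $\eta$ for $t\le0$ and equals $\eta$ at $t=0$.*

*Proof.* Put $\rho=\sqrt{-P}$, so that $H<\rho\le H+CK$ when $\eta'$ is small. Equation (10) has entire solutions

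$$
z_+\in[\rho-CK,\rho],\qquad z_-\in[-\rho,-\rho+CK].
$$

The first is obtained by contraction from

$$
\rho-z_+(t)=\int_t^\infty e^{-2\rho(s-t)}\big[(\rho-z_+)^2ds+K\,A(ds)\big],
$$

and the second from the analogous integral over the past. Both depend continuously on $A$, with exponentially decaying memory. Their difference $w=z_+-z_-$ satisfies $\dot w=w(z_++z_-)$, and

$$
W(s,t)=z_+(s)+\frac{w(s)}{\exp\int_s^tw-1}.
$$

Write $k=k^\infty+k^\circ$, where $k^\infty(s)=\sqrt{(z_+(s)-H)_+}$. Then

$$
0\le k^\circ(s,t)\le Ce^{-(t-s)/2}(t-s)^{-1/2}. \tag{15}
$$

The escaped mass $E(t)=\pi^{-1}\int_{-\infty}^tk^\infty dA$ is at most one, by (11). Moreover,

$$
d\big[\tfrac23(z_+-H)_+^{3/2}\big]=-k^\infty(\rho^2-z_+^2)\,dt+Kk^\infty dA. \tag{16}
$$

The last term is integrable, so the bracket converges and the other term is integrable at $+\infty$. Thus either $z_+\to\rho$, in which case $A[t,t+1]\to0$, or $\limsup z_+\le H$. Assume the second alternative.

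Put $d(z)=\sqrt{(H-z)_+}$ and $d_\pm=d(z_\pm)$. The integral $\int_s^\infty k^\circ(s,t)w(t)\,dt$ is a continuous function of $z_\pm(s)$. When $z_+(s)\le H$, it equals

$$
\int_0^\infty\log\frac{x^2+d_-^2}{x^2+d_+^2}\,dx=\pi(d_--d_+).
$$

By (15), the function

$$
Z(t)=\frac1\pi\int_{s<t}A(ds)\int_t^\infty k^\circ(s,t')w(t')\,dt'
$$

is bounded. Where $z_+\le H$, inequality (11) gives

$$
dZ\ge(d_--d_+)\,dA-(1-E)w\,dt.
$$

Multiply by $K$ and substitute $K\,dA=dz_\pm-(z_\pm^2+P)\,dt$. Let $\mathcal D'=d$ and $G(z)=Kz-(z^2+P_f)d(z)$. Then

$$
d\big[KZ+\mathcal D(z_+)-\mathcal D(z_-)\big]\ge\big[G(z_-)-G(z_+)+(P_f-P)(d_--d_+)+KEw\big]dt. \tag{17}
$$

Let $z_f=\sqrt{H^2-q_f^2}$ and $d_f=d(z_f)$. We have $d_f+d(-z_f)=a_f$ and $d_f\,d(-z_f)=q_f$. Together with $K=2q_fa_f$, these give

$$
G(z_f)=G(-z_f),\qquad G_1:=G'(z_f)=-G'(-z_f).
$$

For $z\le H$, with $d=d(z)$, there is the exact expansion

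$$
G(z)-G(z_f)-G_1(z-z_f)=-d_f(z-z_f)^2-(d-d_f)^2\big[a_f^2\,d(-z_f)-(z+z_f)(d+d_f)\big].
$$

For $z\ge H-CK$ we have $d+d_f=O(\sqrt K)$, so the square bracket exceeds one. Since $|z-z_f|=|d-d_f|(d+d_f)$, the right side is at most $-(z-z_f)^2/(CK)$. Near $-z_f$, on the other hand, $|G''|$ is bounded by an absolute constant $C_1$. For small $K$ we conclude that

$$
\begin{aligned}
G(z_+)-G(z_-)&\le G_1(z_++z_-)-(C_1+1)(z_+-z_f)^2+C_1(z_-+z_f)^2\\
&=\frac{\dot w}{w}\big[G_1+C_1(2z_f-w)\big]-(z_+-z_f)^2.
\end{aligned}
$$

The first term in the last line is an exact derivative. Absorbing it into (17) gives a bounded function $V$, equal to $KZ$ plus a continuous function of $z_\pm$, with

$$
dV\ge\big[(z_+-z_f)^2+(P_f-P)(d_--d_+)+KEw\big]dt. \tag{18}
$$

This holds wherever $z_+\le H$. If we know only that $\limsup z_+\le H$, continuity shows that its integral over $[0,t]$ holds with error $o(t)$. Dividing by $t$, we find that a subsolution which does not die out satisfies

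$$
P\ge P_f(H),\qquad KE(\infty)\le C\,(P-P_f(H)).
$$

This proves (a).

Suppose that (b) fails along a sequence $\eta'\to0$. A limit is a subsolution for $(P_f(1),1)$ with the same conditions on the deviation. By lower semicontinuity it has $E\equiv0$. If $\eta$ is small, $z_+$ is close to $z_f<1$ in the distant past, and (16) then gives $z_+\le1$ at all times.

By (18), $z_+-z_f\in L^2(\mathbb R)$. Uniform continuity gives $z_+\to z_f$ as $t\to\pm\infty$. By (10), the translates of $A$ tend to $a_f\,dt$ in both directions, so $V$ has the same limit at both ends. Now (18) forces $z_+\equiv z_f$ and $A=a_f\,dt$. This contradicts the deviation $\eta$ at $t=0$. $\square$

## *Regularization*

We follow the population through one cycle. Call it *active* if almost all cells spike in every fast interval of some fixed length. A cell that has spiked will spike again within a bounded time in either of two situations:

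- $H^2+P$ is bounded below by a positive constant;
- $H^2+P+Ka$ is bounded below by a positive constant, and the deviation from $a$ is small.

Both follow from (3) and (4) by comparison with the orbit reset to $U=H$.

Let $\Delta_j=2^{-j}r+C_*\varrho$, with $C_*$ chosen below. Our induction hypothesis is that at $\tau_j$ the support lies in $|P|\le\Delta_j$ and almost all cells have spiked within a bounded fast time. It holds for $j=0$ by (A). Constants may depend on $K$ and $b$ unless they are called absolute, and $r$ is chosen last.

*The burst.* Put $P_1=P_f(1-\varrho)$. Suppose that $P^->P_1$. The function $a\mapsto\int R_H(P+Ka)\,d\mu_\tau$ is concave and sublinear, and it exceeds $a$ at $a=a_f(1-\varrho)$. It has a unique larger fixed point $a(\tau)$, which is a stable state and is continuous in $\tau$. On the support, $q\ge q_f(1-\varrho)>0$.

As long as $|P|\le1/2$ on the support, the population is active, and Lemma 4(a) shows that every local limit is stationary. The diameter remains small, as verified below, so this stage lasts until $P^+<-1/4$.

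After that, consider a compact slow interval on which $P^->P_1$ and $P^+\le-1/4$. The deviation from $a(\tau)$ cannot reach the threshold of Lemma 4(b) there. Otherwise the population would be active up to the first such time, and the local limit based at that time would contradict the lemma. Lemma 4(b) therefore applies to all local limits on the interval.

By continuation, until $P^-$ reaches $P_1$ the integral curves satisfy

$$
\dot P=c\big(B-R_H(P+Ka(\tau))\big)=b-R_1(P+Ka(\tau))+O(\varrho). \tag{19}
$$

These velocities are negative and bounded away from zero, because $b<a_f$. So $P^-$ reaches $P_1$ at a finite time $\tau'$.

The function $R_1$ is increasing, so (19) contracts differences between curves, up to $O(\varrho)$. To estimate the contraction, put $q^2=1+P^++Ka(\tau)$. With absolute constants,

$$
q^2\le C(P^+-P_f+K),\qquad R_1'\ge\frac1{Cq}\ \text{ on the support},\qquad|\dot P^+|\le Cq.
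$$

The last bound uses $b>\sqrt2$. The total contraction exponent is therefore at least

$$
\frac1C\int\frac{|dP^+|}{P^+-P_f+K}\ge\frac1C\log\frac1K.
$$

At time $\tau'$ the diameter is at most

$$
r'=\theta_K\Delta_j+C\varrho,\qquad\theta_K\to0\ \text{ as }K\to0. \tag{20}
$$

By monotonicity, every rate in (19) lies between the upper stationary rates of the homogeneous populations $(P^-,1-\varrho)$ and $(P^+,1+\varrho)$. These rates are Hölder continuous with exponent $1/2$. Extend $a_+$ by the constant $a_f$ below $P_f$. Each rate then differs from $a_+(P)$ by $O(\Delta_j^{1/2})$.

Consequently $\int_P^0dP'/(a_+(P')-b)$ increases along each curve at speed $1+O(\Delta_j^{1/2})$. The burst follows $P^\circ$ and lasts $T_b$, with errors $O(\Delta_j^{1/2})$.

*The end of the burst.* Fix a small threshold $\eta$ for Lemma 5. Shortly before $\tau'$, the deviation from $a_f$ is less than $\eta/2$. Let $n_0$ be the first later iteration at which it reaches $\eta$. Pass to a subsequence on which its slow time converges to $\tau''\ge\tau'$.

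Before $n_0$, and while the support remains near $P_f$, the population is active. The integrals $\int k_\omega(s,t)\,dt$ are then uniformly close to $\pi/a_f$. Integrating the equality in (11) over a long window shows that all velocities are within $\iota$ of $b-a_f<0$. Here $\iota\to0$ as $\eta,\Delta_j\to0$.

If this lasted for slow time $Cr'$, we would reach $P^+<P_f(1+\varrho)$. Lemma 5(a) would then force the deviation above $\eta$. Hence $\tau''-\tau'\le Cr'$, and the diameter at $\tau''$ is at most $2r'$ if $\iota$ is small.

By Lemma 5(b), the activity dies out in the local limit based at $n_0$. Almost all cells spiked shortly before $n_0$, so equality holds in (11) for almost every $t>0$. Use the decomposition in the proof of Lemma 5 for each $\omega$, and let $t\to\infty$. By (15),

$$
\frac1\pi\iint k_\omega^\infty\,dA_\omega\,d\mu_{\tau''}=1.
$$

By (4) and (8), the left side counts cells reset strictly below their solution $z_+$. Such cells converge to $z_-<0$ without another spike. For every $\iota>0$, there is thus a finite fast time at which $U\le0$ with probability at least $1-\iota$.

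*The silent phase.* Consider a period during which $P\le-h<0$ for almost all cells. Suppose that the activity in each unit window is below a sufficiently small constant depending on $h$. By (3), a cell with $U\le0$ then cannot reach $U=\sqrt h/2$.

So at most a fraction $\iota+o(1)$ of the cells can spike. By (9), the activity in a unit window is at most $C\iota+o(1)$, which preserves the supposition when $\iota$ is small.

Since $h$ and $\iota$ are arbitrary, almost all cells have $u=O(\delta)$ on every compact slow interval between $\tau''$ and the time $\tau'''$ at which $P^+$ reaches zero. Their velocities are $cB$. Thus

$$
\tau'''-\tau''=|P_f|/b+O(\Delta_j),
$$

and the diameter at $\tau'''$ is at most $r''=2r'+C\varrho$.

*The start of the next burst.* By (2) and (5), a cell that does not spike keeps increasing $P$ at speed $cB+o(1)>1.2$. By (3), it must spike within bounded fast time once $P$ exceeds any fixed positive number. Almost all cells have therefore spiked before

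$$
\tau_{j+1}=\tau'''+2r'',
$$

and they keep spiking because $P\ge-1/2$. By (12), all velocities during this interval have an absolute bound. At $\tau_{j+1}$ the support lies in $|P|\le C_2r''$, with $C_2$ absolute.

Choose $K_0$ so that $2C_2\theta_K\le1/4$ in (20). Then $C_2r''\le\Delta_j/4+C\varrho$, which is at most $\Delta_{j+1}$ when $C_*$ is large. This completes the induction and proves (i) for the driven cell. Statement (ii) follows from Lemmas 1 and 2.

*Uncoupled cells.* Let $K=0$. While $H^2+P$ is bounded below by a positive constant, the population is active. Lemma 4(c) gives

$$
\dot P=c\big(B-R_H(P)\big).
$$

For $\sqrt2<b<2$, the equation $\dot P=b-R_1(P)$ has the attracting equilibrium $b^4/4-b^2\in(-1,0)$. For small $r$, all curves stay within $Cr$ of its solution starting at zero. The lower bound on $H^2+P$ therefore persists. This proves (iii) for the driven cell.

*The finite network.* The sequence of consistent inputs was arbitrary. Thus, for small $\kappa$, every consistent input $v$ has times $\tau_j(v)$ for which the conclusions hold with probability at least $1-\eta/2$, where $\eta$ is now the tolerance in the theorem. Enlarging $C$ leaves a margin in the inequalities.

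A trajectory of (2) is Lipschitz in its input, with constant at most $C^{n_*}$. Choose a grid of inputs of mesh $\delta^{10}C^{-n_*}$. It has at most $\exp(Cn_*^2)=\exp(C\kappa^{-4}\delta^{-2})$ points.

For each fixed grid input, the $N$ driven cells are independent. By Hoeffding's inequality, their empirical mean is within $\delta^{3/4}/2$ of $\mathbb Eu_n$ for all $n\le n_*$, except with probability

$$
2(n_*+1)\exp(-N\delta^{3/2}/C).
$$

If that input is consistent, at least $(1-\eta)N$ cells also satisfy its conclusions, except with probability $\exp(-N\eta^2/2)$. Since $N\ge\delta^{-4}$, decreasing $\delta_0(\kappa)$ makes these statements hold simultaneously on the whole grid, with probability tending to one.

Now take the grid point nearest to the actual mean field of (1). The actual trajectories are within $O(\delta^{10})$ of those driven by this point, in the variables $x,y$. The point is therefore consistent, and (i) and (iii) pass to the actual cells. These cells also avoid the critical neighborhood of radius $\xi\delta/2$ whenever the driven ones avoid that of radius $\xi\delta$. Lemma 1 then gives (ii) for the actual input. This proves the theorem. $\square$

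The mechanism refines the picture in [1]. Stationary activity has a square-root singularity at the crisis, so any small positive coupling folds the stationary curve. The burst ends at this collective fold, where $q_f>0$, before an individual cell would reach its crisis. For $\sqrt2<b<a_f$ an isolated cell settles just short of the crisis, but the network cannot settle there. The same singularity strongly contracts the differences between cells in every burst.

The result is asymptotic and local, and $\delta_0$ is not explicit. It does not cover the numerical parameter values of [1], cells with $\alpha\ge8/\sqrt3$, large rescaled coupling, widely dispersed initial slow variables, or infinite times in a fixed network.
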